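# An Integer Linear Program for Planar Embeddings with a Bounded Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of embedding a planar graph $G=(V,E)$ so that the face cycles from an explicitly given list $C$ have maximum total weight, all weights being nonnegative. Mutzel and Weiskircher described the embeddings of a biconnected planar graph as the solutions of an integer linear program. We strengthen their theorem by giving a program whose fractional solutions are also under control.

Let $N=|E|+|C|$. For biconnected $G$ and every $k\ge2$, we construct a mixed integer linear program of size $N^{O(k)}$ whose integral solutions correspond to the embeddings of $G$. If the maximum degree is at most $2k$, its integrality gap is at most $k/(k-1)$. For large $k$, every linear or semidefinite relaxation with this gap needs size $N^{\Omega(k)}$ on some graphs of maximum degree four. Without a degree bound, our gap is below 2 for a suitable constant $k$.

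For planar graphs that need not be biconnected, we obtain a polynomial time approximation scheme when the degree is bounded. For arbitrary degrees we obtain a randomized algorithm with ratio slightly below 2. The previous ratios were $4+\varepsilon$ for biconnected planar graphs and 2 for series-parallel graphs.

## 1 Introduction

A crossing-free drawing of a connected graph on the sphere determines a cyclic order of the edges at each vertex. These orders form a *combinatorial embedding*. A directed cycle is a *face cycle* of a drawing if no part of the graph lies on its left side. A graph can have exponentially many embeddings, and many drawing algorithms are sensitive to the one they receive.

This leads to the following problem. Given a planar graph $G=(V,E)$, a list $C$ of directed cycles and weights $w_c\ge0$, find an embedding that maximizes the weight of the face cycles in $C$. We write $N=|E|+|C|$.

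Mutzel and Weiskircher [16] constructed an integer linear program (ILP) whose solutions correspond to the embeddings of a biconnected planar graph. It has a variable for each cycle that can be a face cycle. In [17] they handled high degrees by separation and pointed out a connection with the traveling salesman problem. Their characterization concerns integral solutions and gives no bound on the linear relaxation.

Woeginger [22] showed that maximizing the number of face cycles of length at most four is NP-hard. The best approximation ratios we know of are due to Da Lozzo and Rutter [5]: 2 for series-parallel graphs and $4+\varepsilon$ for biconnected planar graphs. Their preprint notes that these results extend to weights, and asks whether similar results hold without biconnectivity.

For each $k\ge2$ we give an ILP of size $N^{O(k)}$, with auxiliary binary and continuous variables, that describes the embeddings of a biconnected planar graph exactly. In addition, every fractional solution $x$ can be rounded to a random embedding in which each $c\in C$ is a face cycle with probability at least $\alpha x_c$. Here $\alpha=1-1/k$ if the maximum degree is at most $2k$. This covers, for every $k$, the graphs of maximum degree four used in the experiments of [16]. For arbitrary degrees, $\alpha=(1-1/k)(\frac12+2\cdot10^{-6})$.

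The rounding gives an approximation scheme for planar graphs of bounded degree and a randomized ratio below 2 for all planar graphs. This improves both ratios of [5] and answers the question raised there. The margin below 2 is of theoretical interest only. We also show that the exponent $O(k)$ is optimal up to a constant factor for the gap $k/(k-1)$.

Several ingredients are known. Recording the two cycles that pass through a separation pair is the basis of the dynamic program in [5]. We use Baker's shifting technique [2] in the form of locally consistent distributions, as Romero, Wrochna and Živný [20] do for constraint satisfaction problems. We arrange these tools so that a cycle can be lost at only one node of the SPQR-tree, however many nodes it passes through. Large parallel compositions need a separate rounding lemma, which builds on the rounding of Kleinberg and Tardos [12].

Section 2 recalls SPQR-trees and Section 3 defines the program. Section 4 contains the main theorem. The algorithms and the lower bound are in Section 5.

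## 2 SPQR-trees

Until Section 5, $G$ is simple, planar and biconnected, with at least three vertices. Each edge has two directions, called *darts*. In an embedding, every dart lies in exactly one face cycle. Mirror images count as different embeddings whenever their cyclic orders differ.

We use the SPQR-tree $T$ of Di Battista and Tamassia [6], without Q-nodes. It can be computed in polynomial time. Every node $\mu$ has a *skeleton*, which is one of the following:

- **S-node:** a cycle. It has one embedding.
- **R-node:** a simple triconnected planar graph. It has two embeddings, and they share no directed face cycle.
- **P-node:** at least three parallel edges between poles $s,t$. Its embeddings are the cyclic orders of these edges. If $e'$ follows $e$, there is a face cycle $f(e,e')$ that runs from $s$ to $t$ along $e$ and back along $e'$.

Each edge of $G$ occurs in exactly one skeleton, as a *real* edge. The other skeleton edges are *virtual*. Each edge $\mu\nu$ of $T$ corresponds to two virtual edges with the same ends, one in $\mu$ and one in $\nu$, called *twins*. Gluing the skeletons along twins and deleting the twins gives $G$. This operation is a bijection between the choices of one embedding $\Pi_\mu$ per skeleton and the embeddings $\Pi$ of $G$. The skeletons containing a vertex $v$ form a subtree, whose edges correspond to twins incident with $v$.

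The *expansion* of a virtual edge is the subgraph of $G$ represented by the branch of $T$ behind it. It meets the rest of $G$ only in the two ends of the edge. A real edge is its own expansion.

For a directed cycle $c$ of $G$, let $T_c$ be the set of nodes $\mu$ such that $c$ has edges in at least two expansions of edges of $\mu$. For $\mu\in T_c$, we replace the path of $c$ in each such expansion by a dart. This gives a directed cycle $c_\mu$ of the skeleton, the *projection* of $c$. We need three facts.

**(F1)** $T_c$ is a subtree. For $\mu\in T_c$, a neighbor $\nu$ lies in $T_c$ exactly when $c_\mu$ uses the corresponding virtual edge. In that case $c_\nu$ uses the twin in the opposite direction.

**(F2)** Every face cycle of $\Pi_\mu$ is the projection of exactly one face cycle of $\Pi$.

**(F3)** $c$ is a face cycle of $\Pi$ if and only if $c_\mu$ is a face cycle of $\Pi_\mu$ for all $\mu\in T_c$.

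For (F1), note that the tree edges within $T_c$ are precisely those with edges of $c$ on both sides. The cycle crosses one side from $s$ to $t$ and the other from $t$ to $s$.

For the other two facts, glue the skeletons one pair of twins at a time. Each step joins the face cycle through the dart $(s,t)$ of either twin to the face cycle through the dart $(t,s)$ of the other, and changes no other face cycle. So each face cycle of $\Pi$ arises from a class of skeleton face cycles connected by joins, and the members of the class are its projections. Conversely, if all projections of $c$ are face cycles, then by (F1) they form one class, and this class yields $c$.

We root $T$ at a node with a real edge and call that edge the *reference edge* of the root. For any other node $\mu$, the reference edge is the virtual edge leading to its parent. In both cases we denote it by $e_\mu$.

## 3 Construction of the integer linear program

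### 3.1 Intuition

The binary variables select the embeddings of the skeletons. The continuous variables give each skeleton edge a probability distribution on the pair of cycles running along its two sides.

We will round from the root downwards, preserving all these distributions exactly. In each skeleton we give up a few faces, on which the choices need not fit together. We never give up the two faces at the reference edge. A cycle that succeeds at the highest node of $T_c$ therefore succeeds at all the others.

To treat cut vertices later, we allow some vertices of $G$ to be *marked*. A *configuration* consists of an embedding and, for each marked vertex $v$, a dart leaving $v$, called its *hole*. The face containing the hole is reserved for other blocks. A cycle $c\in C$ is *realized* if it is a face cycle containing no hole. Without marks, configurations are embeddings, and the realized cycles are the face cycles in $C$.

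### 3.2 The binary variables

There is a binary variable $z_{\mu,f}$ for each directed cycle $f$ that is a face cycle in some embedding of the skeleton of $\mu$. For other cycles, $z_{\mu,f}$ stands for 0. The constraints depend on the type of $\mu$.

- **S-node:** both variables equal 1.
- **R-node:** $z_{\mu,f}+z_{\mu,f'}=1$ whenever $f$ belongs to the first embedding and $f'$ to the second.
- **P-node** with $\ell$ edges: we use the tour constraints of [15], with continuous variables $o_e$:
$$\sum_{e'\ne e}z_{\mu,f(e,e')}=\sum_{e'\ne e}z_{\mu,f(e',e)}=1\quad\text{for all }e,$$
$$o_e-o_{e'}+\ell\, z_{\mu,f(e,e')}\le \ell-1\quad\text{for distinct }e,e'\ne e_\mu .$$

In each case the binary solutions are the embeddings of the skeleton.

For each dart $h$ leaving a marked vertex there is a binary variable $g_h$. At each marked vertex these variables sum to 1.

Finally, there is a binary variable $x_c$ for each $c\in C$. Let $L_c$ consist of the expressions $z_{\mu,c_\mu}$ for $\mu\in T_c$, and $1-g_h$ for the darts $h$ of $c$ that leave marked vertices. We require
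$$x_c\le b\quad(b\in L_c),\qquad x_c\ge1-\sum_{b\in L_c}(1-b).\tag{1}$$

All remaining variables are continuous and nonnegative.

### 3.3 The states of an edge

A *state* of an edge $e$ in the skeleton of $\mu$ consists of two things:

1. It gives each dart $d$ of $e$ a *label*. This is either the blank symbol $*$ or a cycle $c\in C$ with $\mu\in T_c$ and $d\in c_\mu$.
2. It *names*, for each marked end $v$ of $e$, a dart of $G$ leaving $v$. Neither label may contain a named dart.

An edge has at most $N^4$ states. By (F1), we can identify the states of two twins, letting the dart $(s,t)$ of one correspond to the dart $(t,s)$ of the other.

We introduce a variable $p_e(\sigma)$ for every state $\sigma$ of $e$. Twins share these variables. We require
$$\sum_\sigma p_e(\sigma)=1,\qquad \sum_{\sigma:\ d\text{ has label }c}p_e(\sigma)=x_c,\tag{2}$$
where the second equation is imposed for each dart $d$ of $e$ and each of its possible labels $c\in C$.

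Suppose that two consecutive edges of a directed skeleton cycle $f$ have been given states. They *agree on $f$* if their darts in $f$ have the same label and they name the same dart at every marked common end. We call $f$ *coherent* if all its consecutive edges agree on it. A coherent cycle has a single label. If this label is $c\in C$, then $f=c_\mu$, because $c_\mu$ contains every dart of $f$.

### 3.4 Cutting a skeleton

Fix an integer $k\ge2$. In an embedding $\pi$ of the skeleton of $\mu$, the *level* of a face is its distance in the dual graph from the nearer of the two faces at $e_\mu$. For a *shift* $j\in\{1,\dots,k\}$, the faces of levels $j,j+k,j+2k,\dots$ are *cut*. Each face is cut for at most one shift, and the faces at $e_\mu$ are never cut.

Let $H(\pi,j)$ be the graph whose vertices are the skeleton edges, two of them being adjacent if they are consecutive on an uncut face. Lemma 1 will provide a tree decomposition of $H(\pi,j)$ of width at most $6k+4$.

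We call a node *large* if it is a P-node with more than $2k$ edges, and *small* otherwise. If $G$ has maximum degree at most $2k$, all nodes are small.

### 3.5 The constraints for small nodes

For every embedding $\pi$ of the skeleton and every skeleton edge $e$, we introduce variables $p_{e,\pi}(\sigma)$.

Consider a shift $j$ and a bag $X$ of the decomposition of $H(\pi,j)$. An assignment $\tau$ of states to $X$ is *admissible* if any two edges of $X$ that are consecutive on an uncut face agree on that face. Each admissible assignment gets a variable $y_{\pi,j,X}(\tau)$.

A vertical bar denotes a marginal, obtained by summing over the states of the other edges. We require
$$\sum_\pi p_{e,\pi}=p_e,\qquad y_{\pi,j,X}|_e=p_{e,\pi}\quad(e\in X),\qquad y_{\pi,j,X}|_{X\cap X'}=y_{\pi,j,X'}|_{X\cap X'}.\tag{3}$$
The last equation is imposed for adjacent bags $X,X'$. If they are disjoint, it says that the two totals are equal.

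### 3.6 The constraints for large nodes

A *run* is a sequence of between 1 and $2k+1$ distinct skeleton edges, each with a state, in which every edge $e$ and its successor $e'$ agree on $f(e,e')$. The run *shows* $c\in C$ if one of these cycles $f(e,e')$ has label $c$. A *root run* contains $e_\mu$ in a position other than the first and the last.

There is a variable $y_A$ for each root run $A$, and a variable $y_{A,B}$ for each run $B$ that shares no edge with $A$. We require
$$\sum_{B\ni e}y_{A,B}=y_A\qquad\text{for all $A$ and all edges } e\notin A,\tag{4}$$
$$\sum_{A\ni(e,\sigma)}y_A+\sum_A\sum_{B\ni(e,\sigma)}y_{A,B}=p_e(\sigma)\qquad\text{for all }e,\sigma,\tag{5}$$
$$\sum_{A\text{ shows }c}y_A+\sum_A\sum_{B\text{ shows }c}y_{A,B}\ge\Big(1-\frac1k\Big)x_c\qquad\text{for all $c\in C$ with }\mu\in T_c.\tag{6}$$

This completes the program, which we call $\mathrm{ILP}_k$. In its *relaxation*, the binary variables range over $[0,1]$.

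## 4 The main theorem and its proof

Put $\beta=\frac12+2\cdot10^{-6}$.

**Theorem 1** *Let $G$ be a simple biconnected planar graph with any set of marked vertices, let $C$ be a list of directed cycles, and let $k\ge2$.*

*(a) $\mathrm{ILP}_k$ has size $N^{O(k)}$ and can be constructed in time $N^{O(k)}$.*

*(b) The binary vectors $(x,z,g)$ that extend to feasible solutions correspond bijectively to the configurations. We have $x_c=1$ exactly when $c$ is realized.*

*(c) For every feasible solution of the relaxation there is a random configuration that realizes each $c\in C$ with probability at least $\alpha x_c$. We can always take $\alpha=(1-1/k)\beta$. If no P-node has more than $2k$ edges, in particular if the maximum degree is at most $2k$, we can take $\alpha=1-1/k$.*

*Consequently, for nonnegative weights, the maximum of the relaxation is at most $1/\alpha$ times the integral maximum.*

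Suppose that there are no marks and that $C$ consists of all cycles that can be face cycles. Then the $x_c$ are the variables of [16], and (b) gives the correspondence in the main theorem of that paper. As there, the number of these variables can be exponential in $|E|$.

The proof consists of five lemmas. Lemmas 1 and 2 give (a) and (b), and the other three give (c).

**Lemma 1** *A tree decomposition of $H(\pi,j)$ of width at most $6k+4$ can be found in polynomial time, and (a) holds.*

**Proof:** A planar graph of radius $r$ has a tree decomposition of width at most $3r+1$, computable in polynomial time [19, 8].

Form a graph $K$ with a vertex for each edge and each face of $\pi$. Join every face to its edges, and join edges that are consecutive on a face. This graph is planar, since the connections belonging to a face can be drawn inside that face.

The uncut levels form maximal intervals, each with at most $k$ levels. The levels of adjacent faces differ by at most one. Hence every nontrivial component of $H(\pi,j)$ comes from the faces of one interval $[a,b]$. Let $K'$ be the subgraph of $K$ formed by these faces, their edges and their connections.

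If $a=0$, every vertex of $K'$ is within distance $2k$ of $e_\mu$.

If $a>0$, take the faces of level less than $a$, together with the edges that lie only on such faces. This set is connected in $K$ and disjoint from $K'$. Contract it to one vertex and add that vertex to $K'$. The result is a minor of $K$. Each face of level $a$ shares an edge with a face of level $a-1$, so it is within distance 2 of the new vertex. The radius is therefore at most $2k+1$.

In both cases we obtain width at most $6k+4$. We restrict the decompositions to the components of $H(\pi,j)$ and join them into one tree.

A small node has at most $N^{2k}$ embeddings, and each bag has $N^{O(k)}$ assignments. A large node has $N^{O(k)}$ runs. All these objects can be enumerated in time $N^{O(k)}$, which proves (a). ■

**Lemma 2** *Statement (b) holds.*

**Proof:** By Section 2, the binary vectors $(z,g)$ satisfying their constraints in Section 3.2 correspond bijectively to the configurations. By (F3), constraint (1) forces $x_c$ to be 1 exactly when $c$ is realized. It remains to extend each configuration to the other variables.

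By (F2), every skeleton face is the projection of a unique face cycle $c$. Label its darts with $c$ if $c$ is a realized member of $C$, and with $*$ otherwise. At each marked vertex, name its hole. This gives a state to every skeleton edge. Twins get the same state, and all faces are coherent. Let $p_e$ be the indicator of the state of $e$. Then (2) holds.

At a small node, let the variables of the actual embedding $\pi$ be the indicators of the actual states, and set all others to zero. Then (3) holds.

At a large node, the dual graph is a cycle with more than $2k$ vertices, and each level has at most two faces. Thus all levels $1,\dots,k$ occur, and every shift cuts at least one face. The cut faces split the cyclic order of the edges into sequences. The faces inside one sequence occupy at most $k$ levels, so the sequence has at most $2k+1$ edges and is a run. The run containing $e_\mu$ is a root run.

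Choose the shift uniformly at random. Let $y_A$ be the probability that $A$ is the root run, and let $y_{A,B}$ be the probability that, in addition, $B$ is one of the other runs. The runs partition the edges, which gives (4) and (5). Each face is cut with probability at most $1/k$, which gives (6). ■

The next lemma is the tool for large nodes. Its first procedure is the Kleinberg–Tardos rounding [12], written with exponential clocks as in [4]. By itself it gives the factor $1/2$. The division by the larger degree in the second procedure resembles the contention resolution scheme of [3].

**Lemma 3** *Let $\mathcal B$ be a finite family of sequences, each consisting of distinct elements of a finite set $U$. The same sequence may occur several times. Suppose that weights $\lambda_B>0$ satisfy $\sum_{B\ni u}\lambda_B=1$ for all $u\in U$. Then there is a random map $\varphi:U\to\mathcal B$ such that*

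1. *$\Pr[\varphi(u)=B]=\lambda_B$ whenever $u\in B$, and*
2. *$\Pr[\varphi(u)=\varphi(v)=B]\ge\beta\lambda_B$ whenever $u,v$ are consecutive in $B$.*

**Proof:** We first describe a *race* on any family of weighted sets that has total weight 1 at each element. Every set $Y$ rings at an independent exponential time whose rate is its weight $\lambda_Y$. An element joins the first ringing set that contains it, provided that this happens before a deadline $t_0$. Otherwise it stays *free*.

Put $q=e^{-t_0}$. An element of $Y$ joins $Y$ with probability $(1-q)\lambda_Y$. Suppose that the sets containing both $u$ and $v$ have total weight $\rho$. Then those containing at least one of them have total weight $2-\rho$. So both stay free with probability $q^{2-\rho}$, and both join a given $Y\supseteq\{u,v\}$ with probability
$$\lambda_Y\int_0^{t_0}e^{-(2-\rho)t}\,dt\ \ge\ \lambda_Y\frac{1-q^2}{2}.\tag{7}$$

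Let $\rho(u,v)$ be the total weight of the members of $\mathcal B$ that contain $u$ and $v$. Put $\eta=1/1250$. We call the pair *light* if $\rho(u,v)\le\eta$, and *heavy* otherwise. We mix two procedures, each of which has property 1.

*First procedure.* Run the race on $\mathcal B$ without a deadline. Property 1 is immediate. The probability in property 2 is
$$\frac{\lambda_B}{2-\rho(u,v)}\ \ge\ \lambda_B\Big(\frac12+\frac{\rho(u,v)}4\Big).\tag{8}$$

*Second procedure, step 1.* For $B=(u_1,\dots,u_r)$ and $i=0,\dots,r+1$, form the *window* $\{u_l:1\le l\le r,\ |l-i|\le1\}$ with weight $\lambda_B/3$. Each element of $B$ lies in three windows of $B$, and each consecutive pair lies in two. Run the race on all windows with $q=3/4$. An element that joins a window of $B$ is assigned to $B$.

In this step an element of $B$ is assigned to $B$ with probability $\lambda_B/4$. By (7), two consecutive elements are both assigned to $B$ with probability at least $7\lambda_B/48$.

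Let $I_v$ indicate that $v$ stays free. Let $\rho'(v,v')\le\rho(v,v')$ be the weight of the windows containing $v$ and $v'$, where $v=v'$ is allowed. Windows have at most three elements, so $\sum_{v'}\rho'(v,v')\le3$. Since $(4/3)^\theta\le1+\theta/3$ for $0\le\theta\le1$,
$$\frac9{16}\le \mathbb E[I_vI_{v'}]\le\frac9{16}+\frac3{16}\rho'(v,v').\tag{9}$$

*Step 2.* Form a multigraph on $U$ as follows. For every $B$ and every light pair $u,v$ that is consecutive in $B$, add an edge $a=uv$ of weight $\lambda_a=\lambda_B$. Let $t_{uv}$ be the total weight between $u$ and $v$. Then $t_{uv}\le\eta$ and $\sum_vt_{uv}\le2$.

Put $D_u=\sum_vt_{uv}I_v$. We have $\mathbb E D_u\le3/2$, and (9) gives
$$\operatorname{Var}D_u\le\frac3{16}\sum_{v}t_{uv}\sum_{v'}t_{uv'}\rho'(v,v')\le\frac3{16}\cdot2\cdot3\eta=\Big(\frac3{100}\Big)^2.$$
Hence
$$\mathbb E\,(D_u-\tfrac32)^+\le\tfrac12\,\mathbb E|D_u-\mathbb E D_u|\le\frac3{200}.\tag{10}$$

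For an edge $a=uv$ define
$$\zeta_a=\frac{\lambda_aI_uI_v}{(1+\eta)\max\{\frac32,D_u,D_v\}}.$$
By Edmonds' theorem [7], a nonnegative vector is a convex combination of matchings if its sum is at most 1 at each vertex and at most $(s-1)/2$ inside each vertex set of odd size $s$. The sum of $\zeta$ is at most $1/(1+\eta)$ at each vertex and at most $\eta/(1+\eta)$ between any two vertices. Inside a set of size $s$ it is therefore at most
$$\frac{\min\{s,\ \eta s(s-1)\}}{2(1+\eta)}\le\frac{s-1}2 .$$
For the last inequality, use the second term if $\eta s\le1+\eta$ and the first term otherwise.

We can thus draw a matching that, given step 1, contains each edge $a$ with probability $\zeta_a$. Both ends of a matching edge are free. We assign them to the sequence from which the edge came.

For light pairs, (9) gives $\mathbb E\zeta_a\le\frac38\lambda_a$. For a lower bound, the tangent to $1/t$ at $t=3/2$ gives
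$$\frac{I_uI_v}{\max\{\frac32,D_u,D_v\}}\ge\frac23I_uI_v-\frac49\Big((D_u-\tfrac32)^++(D_v-\tfrac32)^+\Big).$$
By (9) and (10), $\mathbb E\zeta_a\ge\lambda_a(\frac38-\frac1{75})/(1+\eta)$. So steps 1 and 2 together assign a light consecutive pair of $B$ to $B$ with probability at least
$$\lambda_B\Big(\frac7{48}+\frac{3/8-1/75}{1+\eta}\Big)>0.507\,\lambda_B.\tag{11}$$

*Step 3.* So far, an element $u\in B$ has been assigned to $B$ with probability at most $(\frac14+2\cdot\frac38)\lambda_B=\lambda_B$. Call the difference from $\lambda_B$ the *deficit* of $(u,B)$. The deficits at $u$ sum to the probability that $u$ is still unassigned. If it is, assign it to a sequence chosen with probability proportional to the deficits. This establishes property 1.

*The mixture.* Use the second procedure with probability $1/3000$ and the first otherwise. By (8) and (11), a light pair obtains a factor of at least $\frac12+0.007/3000>\beta$. By (8), a heavy pair obtains at least $\frac{2999}{3000}\cdot0.5002>\beta$. ■

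From now on we fix a feasible solution of the relaxation.

**Lemma 4** *Suppose that $e_\mu$ has been given a random state with distribution $p_{e_\mu}$. We can choose an embedding of the skeleton of $\mu$ and states for its other edges so that:*

1. *the state of every edge $e$ has distribution $p_e$;*
2. *the two faces at $e_\mu$ are always coherent;*
3. *for every $c\in C$ with $\mu\in T_c$, the projection $c_\mu$ is a coherent face with label $c$ with probability at least $(1-1/k)x_c$ if $\mu$ is small, and at least $\beta(1-1/k)x_c$ if $\mu$ is large.*

**Proof:** Let $\sigma_0$ be the given state.

*Small nodes.* Choose $\pi$ with probability $p_{e_\mu,\pi}(\sigma_0)/p_{e_\mu}(\sigma_0)$. Independently, choose the shift $j$ uniformly. Root the decomposition of $H(\pi,j)$ at a bag containing $e_\mu$.

For the root bag, choose an admissible assignment extending $\sigma_0$. For every other bag, going downwards, choose one that coincides with the assignment of its parent on their intersection. At each bag $X$, the probabilities are proportional to $y_{\pi,j,X}$. The bags containing a given skeleton edge form a subtree, so each edge receives a single state.

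By (3) and induction down the decomposition, the probability of choosing $\pi$, $j$ and the assignment $\tau$ at $X$ is $y_{\pi,j,X}(\tau)/k$. Consequently,
$$\Pr[\pi,\ j,\ e\text{ has state }\sigma]=p_{e,\pi}(\sigma)/k.\tag{12}$$
Summing over $\pi$ and $j$ gives property 1. Consecutive edges of an uncut face share a bag, so every uncut face is coherent. This gives property 2.

Fix a dart $d$ of $c_\mu$. By (2), it has label $c$ with probability $x_c$. By (12), the shift is independent of the pair consisting of $\pi$ and this label. Thus, with probability at least $(1-1/k)x_c$, the dart has label $c$ and its face is uncut. That face is then coherent and equals $c_\mu$.

*Large nodes.* Among the root runs giving $e_\mu$ the state $\sigma_0$, choose $A$ with probability $y_A/p_{e_\mu}(\sigma_0)$. By (5) this is a distribution, and the unconditional probability of $A$ is $y_A$.

By (4), Lemma 3 applies to the edges outside $A$ and the runs $B$ with positive weight $\lambda_B=y_{A,B}/y_A$. The edges of $A$ take their states from $A$, and every other edge $e$ takes its state from $\varphi(e)$. Property 1 follows from (5).

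In each run $B$, take the maximal contiguous pieces whose edges are all assigned to $B$. These pieces partition the edges outside $A$. Write down $A$ and then all the pieces in any order, and use the resulting cyclic order as the embedding.

Every face inside $A$ or inside a piece is coherent, and property 2 follows. By Lemma 3, the probability in property 3 is at least
$$\sum_{A\text{ shows }c}y_A+\beta\sum_A\sum_{B\text{ shows }c}y_{A,B},$$
since the events counted here are disjoint. Now apply (6). ■

**Lemma 5** *Statement (c) holds.*

**Proof:** Draw a state for the reference edge of the root according to $p$. Apply Lemma 4 from the root downwards, with fresh randomness at each node. The reference edge of a child takes the state of its twin, which has the required distribution by property 1. The chosen skeleton embeddings define an embedding $\Pi$ of $G$.

Call $c\in C$ *accepted* if, for every $\mu\in T_c$, the projection $c_\mu$ is a coherent face with label $c$. By (F3), accepted cycles are face cycles of $\Pi$.

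Suppose that this condition holds at $\mu\in T_c$, and let $\nu\in T_c$ be a child of $\mu$. By (F1), a dart of $e_\nu$ has label $c$. Its face is coherent by property 2, so this face is $c_\nu$, and the condition holds at $\nu$. Hence $c$ is accepted as soon as the condition holds at the highest node of $T_c$. By property 3, this has probability at least $\alpha x_c$.

It remains to choose holes outside the accepted cycles. Suppose that all face cycles of $\Pi$ through a marked vertex $v$ were accepted. By (F2), all skeleton faces through $v$ would be coherent. Going around $v$, we see that within any one skeleton all edges at $v$ name the same dart for $v$. The skeletons containing $v$ are connected by twins incident with $v$, so they all name one dart $h$.

The face cycle $c$ containing $h$ is accepted. The state of the real edge of $h$ therefore has the label $c$ and names $h\in c$. This contradicts the definition of a state.

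So some face cycle through $v$ is not accepted, and we take its dart leaving $v$ as the hole. Then every accepted cycle is realized. This completes the proof of Theorem 1. ■

## 5 Algorithmic results and their limits

### 5.1 Approximation for all planar graphs

**Theorem 2** *Let $G$ be a simple planar graph, not necessarily biconnected or connected. Let $C$ be an explicit list of directed cycles with nonnegative rational weights, and let $\mathrm{OPT}$ be the maximum weight of the face cycles from $C$ in a planar drawing of $G$.*

*(a) If $G$ has maximum degree $\Delta$, then for every $\varepsilon>0$ a drawing of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically. The time is $N^{O(\Delta+1/\varepsilon)}$ times a polynomial in the encoding length of the weights.*

*(b) For arbitrary degrees, a randomized algorithm finds a drawing of weight at least $(\frac12+10^{-6})\mathrm{OPT}$ in expected polynomial time.*

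**Proof:** *Reduction to blocks.* Suppose first that $G$ is connected. Mark the cut vertices in each block that is not a bridge.

A drawing of $G$ gives a configuration of every such block. For a marked vertex $v$, take an edge at $v$ outside the block. It lies in a face of the block, and the dart of this face that leaves $v$ becomes the hole. Every face cycle of $G$ in $C$ is then realized in its block.

Conversely, given configurations of the blocks, assemble them along the block-cut tree. At a cut vertex $v$, draw each new block with the face of its hole at $v$ as its outer face. Place it inside the face holding the hole at $v$ of the block already drawn. A bridge has just one face, which serves this purpose. All realized cycles remain face cycles. Thus $\mathrm{OPT}$ is the sum of the optima of the marked blocks.

If $G$ is disconnected, each component has a face that contains another component. Attaching a pendant edge inside this face loses no weight. Conversely, components with pendant edges can be drawn side by side, with these edges in the outer face. So we treat each component separately and try all vertices for attaching one pendant edge.

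It therefore suffices to solve and round the relaxation for one marked block.

*Proof of (a).* Take $k=\lceil\max\{2,\Delta/2,1/\varepsilon\}\rceil$, so that all nodes are small. The random choices form a tree. They are the initial state, a pair $(\pi,j)$ for each node, and an assignment for each bag. Record with each pair the state of the reference edge, and with each assignment the pair $(\pi,j)$. Then every choice has $N^{O(k)}$ outcomes, and its distribution depends only on the outcome of its parent.

For each $c$, consider the event used in Lemma 4 at the highest node of $T_c$: a fixed dart has label $c$ and its face is uncut. This event depends on a single outcome and implies that $c$ is accepted. Dynamic programming over the tree finds outcomes, each possible given its parent, that maximize the total weight of these events. The maximum is at least the expectation, which is at least $(1-1/k)\mathrm{OPT}$.

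*Proof of (b).* Take $k=10^6$, so that $\alpha>0.5000014$, and put $\delta=2\cdot10^{-7}$.

The rounding can be sampled in polynomial time up to total variation distance $\delta$. The races can be simulated to the required precision, and a point of the matching polytope can be decomposed into matchings in polynomial time [11]. The deficits in Lemma 3 are estimated by repeating steps 1 and 2 independently. An $\ell_1$-error $\theta$ in the deficits at $u$ changes the output distribution by $O(\theta)$, because their normalization is used only with probability equal to their sum. Inverse polynomial accuracy and failure probability therefore suffice.

Let $L\ge\mathrm{OPT}$ be the optimum of the relaxation. The weight of a sample lies in $[0,L]$ and has expectation at least $(\alpha-\delta)L$. With probability at least $\delta$ it is at least $(\alpha-2\delta)L\ge0.500001\,L$. We sample until this happens. ■

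For example, let $G$ be biconnected with bounded degree, and let $C$ consist of the cycles of length at most four. Then (a) minimizes the number of longer faces, which is the objective in [16, 22], up to an additive error of $\varepsilon$ times the number of faces.

Without the degree bound there is no polynomial time approximation scheme unless P = NP. This follows from the connection with tours noted in [17]. The embeddings of $K_{2,n}$ are the tours on $n$ cities. For distances one and two, give weight 1 to the 4-cycles representing pairs at distance one. A tour of weight $w\le n$ has length $2n-w$. An approximation scheme for the weight would thus give one for the length, which is impossible unless P = NP [18, 1].

### 5.2 The size of the relaxation

We now compare our program with arbitrary relaxations, for graphs without marks. A *relaxation of size $s$* is a set $Q\subseteq\mathbb R^C$ that contains the incidence vectors of all embeddings and is an affine image of an affine section of the cone of positive semidefinite $s\times s$ matrices. Linear programs with $s$ nonnegative variables, slack variables included, are the diagonal case. The *gap* is at most $\theta$ if, for every $w\ge0$, the maximum of $w\cdot x$ over $Q$ is at most $\theta$ times the maximum over the embeddings.

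**Theorem 3** *There is a constant $\gamma>0$ such that, for every sufficiently large $k$, infinitely many biconnected planar graphs of maximum degree four have the following property. If $C$ consists of all directed cycles that can be face cycles, then every relaxation with gap at most $k/(k-1)$ has size at least $N^{\gamma k}$.*

We use two published results.

- **Grigoriev [10], Schoenebeck [21].** There are an integer $a\ge1$ and a constant $b>0$ such that, for all large $m$, some system of $M=am$ parity equations in $m$ variables, with three variables each, has the following properties. The number $\operatorname{viol}(\xi)$ of violated equations is at least $M/4$ for every $\xi\in\{0,1\}^m$. Moreover, some linear functional $\tilde{\mathbb E}$ on the functions on $\{0,1\}^m$ satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}\operatorname{viol}=0$, and $\tilde{\mathbb E}h^2\ge0$ for all $h$ of degree at most $bm$.

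- **Lee, Raghavendra and Steurer [13, Theorem 1.8].** Let $F:\{0,1\}^m\to\mathbb R_{\ge0}$, and let $d+2$ be the least number such that $F$ is a sum of squares of functions of degree at most $(d+2)/2$. For $n\ge2m$, consider the matrix with entries $F(\xi_S)$, where $\xi\in\{0,1\}^n$ and $S$ ranges over the $m$-subsets of $\{1,\dots,n\}$. Its psd rank is at least $\kappa_F(n/\log n)^{d/4}$, with $\kappa_F>0$ independent of $n$.

Here the *psd rank* is the least $s$ for which the entries can be written as inner products $\langle Z_\xi,Y_S\rangle$ of positive semidefinite $s\times s$ matrices. The grid below follows the idea of Marx's tiling reductions [14].

**Proof:** Put $m=\lfloor(k-1)/(40a)\rfloor$ and take the system above. Then $k-1\ge40M$. For large $k$ we have $m\ge8$ and $bm\ge4$. Let $d_i$ be the number of equations containing variable $i$. Let $n=2^r$, where $r$ is arbitrarily large.

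*The graph.* Start with a grid of $m$ rows and $M$ columns of square cells. We insert $r$ diamonds into each edge between two cells of the same row, and $3r$ diamonds into each edge between two cells of the same column. To insert $t$ diamonds, subdivide the edge by vertices $u_1,v_1,\dots,u_t,v_t$, and replace each edge $u_iv_i$ by two paths of length two, numbered 0 and 1. The resulting graph is planar and biconnected, with maximum degree four.

The grid is a subdivision of a triconnected graph. An embedding therefore consists of a choice between two mirror images and one independent bit per diamond. The bit is the number of the path that borders the left or upper of the two cells. We read $r$ bits as a *pointer* in $\{1,\dots,n\}$, and $3r$ bits as a triple of pointers.

The face cycle of a cell determines the one or two pointers and the one or two triples on its sides. Conversely, these determine the cycle up to direction. Hence $|C|\le2+2mMn^8$, and $N\le n^9$ for large $n$.

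*The weights.* Call a cycle of the cell $(i,j)$ *consistent* if its pointers are equal, its triples are equal, and, whenever variable $i$ is the $t$-th variable of equation $j$, the $t$-th entry of the triple equals the pointer.

For $\xi\in\{0,1\}^n$ we define weights $w_\xi$. A consistent cycle in row $i$ has weight $d_i+1$. A consistent cycle of the cell $(1,j)$ gets an additional bonus of 1 if the values of $\xi$ at its triple satisfy equation $j$. All other cycles have weight 0. Put
$$W=M\sum_i(d_i+1)=M(3M+m)\le4M^2.$$

We claim that every embedding has weight at most $W+3M/4$. If row $i$ has only consistent cells, they share one pointer $s_i$, and we set variable $i$ to $\xi_{s_i}$. We set the other variables to 0. Call column $j$ *spoiled* if an inconsistent cell lies in that column or in the row of a variable of equation $j$.

An unspoiled column earns its bonus only if our assignment satisfies its equation. These columns therefore earn at most $3M/4$ in bonuses. An inconsistent cell in row $i$ spoils at most $d_i+1$ columns and loses $d_i+1$ from $W$. This proves the claim.

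It follows that every point $x$ of a relaxation with gap at most $k/(k-1)$ satisfies
$$w_\xi\cdot x\le W+\frac{3M}4+\frac{5M^2}{40M}\le W+M-1.\tag{13}$$

*The slack matrix.* For $S=\{s_1<\dots<s_m\}$, choose an embedding in which row $i$ carries the pointer $s_i$ and every column carries the matching triple. All its cells are consistent, and its weight is $W+M-\operatorname{viol}(\xi_S)$. Its slack in (13) is $F(\xi_S)$, where $F=\operatorname{viol}-1\ge0$.

We now apply the standard factorization argument [9] to a relaxation of size $s$. After passing to the smallest face of the semidefinite cone that contains the feasible matrices, the program is strictly feasible. Conic duality then writes the slack of (13) at every feasible matrix $Y$ as $\langle Z_\xi,Y\rangle+\kappa_\xi$, with $Z_\xi\succeq0$ and $\kappa_\xi\ge0$. Choosing a feasible $Y_S$ for each of our embeddings shows that the matrix $F(\xi_S)$ has psd rank at most $s+1$.

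Since $\tilde{\mathbb E}F=-1$, the function $F$ is not a sum of squares of functions of degree at most $bm$. Thus $d>2bm-2$, and
$$s+1\ge\kappa_F\,(n/\log n)^{(bm-1)/2}.$$
For large $n$ this gives $s\ge n^{bm/4}\ge N^{bm/36}$. Since $m=\Omega(k)$, the theorem follows. ■

For maximum degree four and small fixed $\varepsilon$, Theorems 1 and 3 show that the worst-case size needed for gap $1+\varepsilon$ is $N^{\Theta(1/\varepsilon)}$. For unbounded degree, the best possible ratio remains open. Any improvement of the constant in Lemma 3 would improve the bound on the gap without changing the program.
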